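\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\Vol}{\mathrm{Vol}}
\title{Sharp Token Densities and Message Complexities for Coalescing Random Walks on Inhomogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the aggregation algorithm CRW every node starts with a token, tokens perform continuous-time random walks, and tokens that meet merge. Saligrama and Alanyali bounded the expected number of tokens at time $t$ by $O(n\log t/t)$ on $n$-node graphs with quadratic volume growth and a logarithmic lower bound on meeting probabilities. We replace this bound by an asymptotic equality at every node. On each such graph, for $16\le t\le n$, the probability of holding a token is given by a Smoluchowski rate equation up to a relative error $O(\log\log t/\log t)$. No symmetry or ergodicity is assumed. The result follows from an estimate for general finite graphs, whose error vanishes when the diagonal of the Green function is comparable across nodes and nearly constant between time scales $s$ and $t\gg s\log(2s)$. For random geometric graphs in the unit square with radius $\sqrt{\alpha\log n/n}$ and fixed $\alpha\ge2$, we deduce that the per-node message complexity is $(1+\frac1{\pi\alpha}+o(1))\log n$ in probability. We also obtain the exact quenched $\log t/t$ asymptotics on the infinite cluster of supercritical bond percolation on $\mathbb Z^2$.
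\end{abstract}

\section{Introduction}

Saligrama and Alanyali~\cite{SA} proposed computing aggregates in a sensor network by means of coalescing random walks (CRW). Only nodes that hold a token transmit, so the energy used is governed by the expected number $N(t)$ of tokens at time $t$. Their main result~\cite[Theorem 6.3]{SA} extends an argument of Cox~\cite{Cox}. It states that $N(t)=O(n\log t/t)$, as long as several tokens remain, on graphs that are two-dimensional in a coarse sense. This gives $O(\log^2n)$ messages per node. Their simulations on random geometric graphs suggested the smaller order $\log n$.

Much has been learned since. Oliveira~\cite{O1,O2} bounded the completion time on general graphs and found its limit law under mean-field conditions. For chains with symmetric jump rates, Hermon, Li, Yao and Zhang~\cite[Theorem 3.1]{HLYZ} bounded occupation probabilities above and below by time averages of return probabilities. Thus the \emph{order} of the density is understood in considerable generality.

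\emph{Exact} asymptotics are known in fewer cases. Bramson and Griffeath~\cite{BG} found them on $\mathbb Z^d$. Van den Berg and Kesten~\cite{BK1,BK2} developed a rate-equation method for $d\ge3$. Lukins, Tribe and Zaboronski~\cite{LTZ} carried it out on $\mathbb Z^2$, with relative error $O(\log^{-1/2}t)$. The closest work beyond lattices is again~\cite{HLYZ}, which treats transitive graphs, configuration models and Galton--Watson trees under transience-type conditions. The graphs of~\cite{SA} have neither symmetry nor transience. To our knowledge no exact asymptotics were available for this class, for planar random geometric graphs, or for planar percolation clusters.

\subsection{A Rate Equation for Tokens}

Let $d_x$ be the degree of $x$, let $L$ be the generator of one walk, and let $\tau$ be the meeting time of two independent walks. We compare $\PP(x\text{ holds a token at time }t)/d_x$ with the solution of
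\begin{equation}\label{eq:smol}
\partial_tv_t=Lv_t-\kappa_tv_t^2,\qquad v_0(x)=1/d_x,\qquad
\kappa_t(x)=\sum_{y\sim x}\PP_{x,y}(\tau>t).
\end{equation}
This is Smoluchowski's equation with a rate that depends on space and time. It has no free parameter and involves only two walks. Theorem~\ref{thm:main} bounds the relative error, uniformly over nodes, in terms of the Green function of a single walk.

From~\cite{BK1,BK2,LTZ} we take the plan of closing the evolution equation by negative correlation, a variance estimate and time reversal. In those papers the density is constant in space. Here it need not be, and we assume no Harnack inequality. Instead we show that the density has bounded quadratic variation along a random walk, which is all the regularity that the comparison requires.

\subsection{Token Densities and Message Complexities}

Table~\ref{tab} lists the consequences in two dimensions. In particular, the logarithmic growth observed in~\cite{SA} on random geometric graphs is the true order. At the radius used there ($\alpha=2$) the constant is $1+\frac1{2\pi}$.

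\begin{table}[h]\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
Graph & Tokens at time $t$ & Messages per node\\\hline
Class of \cite{SA} (Theorem~\ref{thm:2d}) & $\sum_xd_xv_t(x)$, \ $1\ll t\ll n\log n$ & $\frac1n\int_0^n\sum_xd_xv_t(x)\,dt$\\
Geometric, $\alpha\ge2$ (Theorem~\ref{thm:rgg}) & $(1+\frac{2\beta}{\pi\alpha})\frac nt$, \ $t=n^\beta$, $0<\beta<1$ & $(1+\frac1{\pi\alpha})\log n$\\
Infinite cluster (Theorem~\ref{thm:perc}) & $\frac{d_x}{2\pi\vartheta\bar\sigma^2}\frac{\log t}t$ at node $x$, \ $t\to\infty$ & ---
\end{tabular}
\caption{Asymptotic equivalents proved in this paper. For the first two rows, \cite{SA} gives the upper bounds $O(n\log t/t)$ and $O(\log^2n)$.}\label{tab}
\end{table}

We study CRW with Poisson clocks, as it is defined in~\cite{SA}. The bound quoted above is derived there for synchronized steps. We read its hypotheses in continuous time and make no claim about the synchronized model.

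\medskip\noindent{\bf Paper Organization:} Section~\ref{sec:form} fixes notation, and Section~\ref{sec:pair} collects estimates valid on every graph. Section~\ref{sec:gen} states the main theorem and a closed form for it. Section~\ref{sec:2d} treats two-dimensional graphs. The longer proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}

Let $G=(V,E)$ be a finite connected simple graph with $n\ge2$ nodes and maximal degree $D$. Put $\Vol(A)=\sum_{x\in A}d_x$. At the ticks of a unit-rate Poisson clock, each node draws an arrow to a uniformly chosen neighbor. A token at that node follows the arrow, and tokens at the same node merge. Let $\xi_t$ be the set of occupied nodes, with $\xi_0=V$, and set
\[
u_t(x)=\PP(x\in\xi_t)/d_x,\qquad N(t)=\EE|\xi_t|.
\]
Let $Q(x,y)=1/d_x$ for $y\sim x$, and let $L=Q-I$, $P_t=e^{tL}$ and $p_t(x,y)=P_t(x,y)/d_y$. Norms and inner products are weighted by degrees, and $\cE(f)=\sum_{\{x,y\}\in E}(f(x)-f(y))^2$. Under $\PP_{x,y}$, $X$ and $Y$ are independent walks from $x$ and $y$, and $\tau=\inf\{b\ge0:X_b=Y_b\}$. Logarithms are natural, and the positive constants $c,C$ may change from line to line.

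\begin{definition}
The \emph{Green function} at time scale $t$ and the \emph{meeting volume} are
\[
g_t(x,y)=\int_0^\infty e^{-b/t}p_b(x,y)\,db,\qquad m_t(x)=\sum_yd_y\PP_{x,y}(\tau\le t).
\]
We write $g_t(x)=g_t(x,x)$.
\end{definition}

The kernel $g_t$ represents the positive definite operator $(1/t-L)^{-1}$. Hence $g_t(x,y)\le\max_zg_t(z)$ and $\sum_yd_yg_t(x,y)=t$. Also $g_t(x)\ge1/(2d_x)$ for $t\ge1$. For a probability measure $\nu$,
\begin{equation}\label{eq:var}
g_t(\nu):=\sum_{x,y}\nu(x)\nu(y)g_t(x,y)=\sup_{f\ne0}\frac{\nu(f)^2}{\cE(f)+\|f\|_2^2/t}.
\end{equation}

\begin{definition}
The \emph{message complexity} $\cM$ is the expected number of token moves up to the first time $\tau_C$ at which one token remains.
\end{definition}

By~\cite[Lemma 3.2]{SA}, $\cM=\EE\int_0^{\tau_C}|\xi_t|\,dt$. Mark one token at time $T$. From then until $\tau_C$ at least half of the tokens are unmarked, and each of them joins the marked one in mean time at most $\max\EE_{x,y}\tau$. Therefore
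\begin{equation}\label{eq:tail}
\Big|\cM-\int_0^TN(t)\,dt\Big|\le T+2N(T)\max_{x,y}\EE_{x,y}\tau .
\end{equation}

\section{Meeting and Occupation Probabilities}\label{sec:pair}

We begin with three identities for two walks.

\begin{lemma}\label{lem:id}
For all $a>0$,
\begin{equation}\label{eq:lap}
\EE_{x,y}\big[e^{-2\tau/a}g_a(X_\tau)\big]=g_a(x,y),\qquad\text{and hence}\qquad m_a\le\frac{e^2a}{\min_zg_a(z)}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:m}
\partial_am_a=Lm_a+2\kappa_a,\qquad m_0(x)=d_x,
\end{equation}
\begin{equation}\label{eq:rev}
d_zd_{z'}\PP(\text{tokens from $z,z'$ are at $x$ after time $a$})=d_x\sum_yd_y\PP_{x,y}(\tau\le a,X_a=z,Y_a=z').
\end{equation}
\end{lemma}

\begin{proof}
We have $g_a(x,y)=2\EE_{x,y}\int_0^\infty e^{-2b/a}1\{X_b=Y_b\}d_{X_b}^{-1}\,db$. The strong Markov property gives the identity in \eqref{eq:lap}, and summing it against $d_y$ gives the bound.

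The function $\varphi=\PP_{x,y}(\tau>a)$ satisfies $\partial_a\varphi=(L_x+L_y)\varphi$ off the diagonal. On the diagonal $\varphi=0$ and $(L_x+L_y)\varphi=2\kappa_a(x)/d_x$. Summing against $d_y$ removes the $L_y$ term and gives \eqref{eq:m}.

The probability on the left of \eqref{eq:rev} is $\sum_y\PP_{z,z'}(\tau\le a,X_a=x,Y_a=y)$. Now reverse both walks.
\end{proof}

The bounds on $u$ in the next lemma are a version of~\cite[Theorem 3.1]{HLYZ}. Our jump rates are not symmetric, so we give a proof.

\begin{lemma}\label{lem:apriori}
For $t>0$,
\[
\frac1{m_t}\le u_t\le\frac{4\max_zg_t(z)}t,\qquad \frac1{v_t}\le\frac{m_t+P_tm_0}2\le m_t .
\]
\end{lemma}

\begin{proof}
By convexity $\partial_t(1/v)\le L(1/v)+\kappa$. Comparison with \eqref{eq:m} gives the bounds on $v$. The volume of the set of nodes whose initial token is at $x$ at time $t$ has mean $d_x$. By \eqref{eq:rev} its second moment is $d_xm_t(x)$. The Cauchy--Schwarz inequality gives $u_t\ge1/m_t$.

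For the upper bound, let $\eta_a(z)$ be the indicator that a token placed at $z$ at time $t-a$ is at $x$ at time $t$. This is the voter model: $\eta(z)$ is replaced by $\eta(y)$ at rate $Q(z,y)$. It starts from $1_{\{x\}}$, and $x\in\xi_t$ if and only if $\eta_t\neq0$. Put $\Gamma=\max_zg_t(z)$ and $\theta=4\Gamma/(t-a)$. For $\eta\in[0,1]^V$ define
\[
W=\langle\eta,1\rangle,\qquad H=\langle\eta,(1/t-L)^{-1}\eta\rangle\in[0,\Gamma W^2],\qquad F=\theta W-\frac{\theta^2}{4\Gamma}(\Gamma W^2-H).
\]
On $\{\theta W\le2\}$, $F$ is nonnegative, and it is nondecreasing and concave in each coordinate. Moreover $F\ge1$ when $\theta W=2$. Let $f_a=\min(F,1)$ on this set and $f_a=1$ elsewhere. Then $f_a$ is concave in each coordinate.

At a configuration with $f_a<1$, the voter generator applied to $f_a$ is therefore at most
\[
\sum_z\partial_zF\cdot L\eta(z)=\frac{\theta^2}{2\Gamma}\Big(\frac Ht-W\Big)\le-\frac{\theta^2W}{4\Gamma}.
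\]
Here we used $\eta^2=\eta$ and $H/t\le\theta W^2/4\le W/2$. Also $\partial_aF\le\theta'W=\theta^2W/(4\Gamma)$. Where $f_a=1$ the function is at its maximum. So $f_a(\eta_a)$ is a supermartingale on $[0,t)$. Letting $a\uparrow t$ gives $\PP(\eta_t\ne0)\le f_0(1_{\{x\}})\le4\Gamma d_x/t$.
\end{proof}

For distinct nodes let $u^{(k)}_t(x_1,\dots,x_k)=\PP(x_1,\dots,x_k\in\xi_t)/\prod d_{x_i}$, and let $u^{(k)}_t=0$ if two arguments coincide. Put $w_t(x,y)=u_t(x)u_t(y)-u^{(2)}_t(x,y)$.

\begin{lemma}\label{lem:cor}
We have $w\ge0$ and $u^{(3)}(x,z,y)\le u^{(2)}(x,z)u(y)$. If $0<a\le b$ and $u\le M$ during $[b-a,b]$, then
\[
w_b(x,y)\le M^2\PP_{x,y}(\tau\le a)+2M\max_zp_{2a}(z,z).
\]
\end{lemma}

\begin{proof}
The first two inequalities are the negative correlation bounds of Arratia~\cite{Arr} and of van den Berg and Kesten~\cite{BK1,BK2}. We recall the argument. Use time steps of length $\epsilon$, in which each node independently points to a random neighbor with probability $\epsilon$, and to itself otherwise. Occupation of a node is certified by the choices along one token trajectory. Trajectories with different endpoints share no space-time point. By Reimer's inequality~\cite{Rei}, the probability that two disjoint sets are both occupied is at most the product of the two probabilities. Now let $\epsilon\to0$.

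The forward equations, the second one for $x\ne y$, are
\begin{align*}
\partial u(x)&=Lu(x)-\sum_{z\sim x}u^{(2)}(x,z),\\
\partial u^{(2)}(x,y)&=(L_x+L_y)u^{(2)}(x,y)-\sum_{z\sim x}u^{(3)}(x,z,y)-\sum_{z\sim y}u^{(3)}(y,z,x).
\end{align*}
Hence $\partial w\le(L_x+L_y)w$ off the diagonal, while $w\le M^2$ on it. Stopping at $\min(\tau,a)$ gives
\[
w_b(x,y)\le M^2\PP_{x,y}(\tau\le a)+\EE_{x,y}w_{b-a}(X_a,Y_a).
\]
Let $f=p_a(x,\cdot)+p_a(y,\cdot)$. Since $w\ge0$, twice the last term is at most
\[
\sum_{z,z'}f(z)f(z')d_zd_{z'}w_{b-a}(z,z')=\sum_zf(z)^2d_zu_{b-a}(z)-\mathrm{Var}\sum_{z\in\xi_{b-a}}f(z)\le M\|f\|_2^2 .
\]
Finally $\|f\|_2^2\le4\max_zp_{2a}(z,z)$.
\end{proof}

\section{Token Density for General Graphs}\label{sec:gen}

Fix two time scales $1\le s\le t$ and put
\[
\gamma=\min_xg_s(x),\qquad\delta=\gamma^{-1}\max_x\big(g_t(x)-g_s(x)\big).
\]
The number $\delta$ is small when returns of a walk between times $s$ and $t$ contribute little compared with earlier returns. Our only homogeneity assumption is
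\begin{equation}\label{eq:Lambda}
\max_xg_t(x)\le\Lambda\gamma .
\end{equation}

\begin{theorem}\label{thm:main}
For every $\Lambda\ge1$ there are $C,c>0$ such that, for every finite connected graph and all $1\le s\le t$ satisfying \eqref{eq:Lambda},
\[
\max_x\left|\frac{\PP(x\in\xi_t)}{d_xv_t(x)}-1\right|\le C\left[\delta+\Big(\frac{s\log(2s)}t\Big)^c\right].
\]
\end{theorem}

The proof is in the Appendix. The constants do not depend on the degrees. The theorem also applies to transient-like graphs. Suppose that degrees are bounded and $p_b(x,x)\le\phi(b)+C/n$ for a fixed integrable $\phi$. Then $s=\sqrt t$ gives an error $o(1)$ for $1\ll t\ll n$. Some restriction on the graph is needed for the error to vanish: on a long ring $\PP(x\in\xi_t)=\kappa_t/2\sim(\pi t)^{-1/2}$, so $u_t/v_t$ approaches $2/\pi$.

If the Green function has nearly the same value at most nodes, the density has a closed form. The proof is again in the Appendix.

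\begin{theorem}\label{thm:explicit}
Consider a sequence of graphs, times $1\le s\le t$, numbers $g^*>0$ and sets $\cB\subset V$. Suppose that \eqref{eq:Lambda} holds with a fixed $\Lambda$ and that
\[
\delta\to0,\qquad s\log(2s)/t\to0,\qquad\max_{z\notin\cB}|g_t(z)/g^*-1|\to0 .
\]
Put $\chi(x)=D\gamma t^{-1}\sum_{z\in\cB}d_zg_t(x,z)$.
\begin{enumerate}
\item[(a)] For any sequence of nodes $o$ with $\chi(o)\to0$, we have $\PP(o\in\xi_t)\sim d_og^*/t$.
\item[(b)] If $D\gamma\,\Vol(\cB)/\Vol(V)\to0$, then $N(t)\sim\Vol(V)g^*/t$.
\end{enumerate}
\end{theorem}

\section{Message Complexity for Two-Dimensional Graphs}\label{sec:2d}

\subsection{Graphs with a Geometric Neighborhood Structure}

Let $B(x,R)$ be the set of nodes at graph distance less than $R$ from $x$, and let $R_{\max}\ge2$ be the diameter. Consider the conditions
\begin{gather}
|B(x,R)|\ge C_0R^2\quad(1\le R\le R_{\max}),\qquad|B(x,R)|\le C_1R^2\quad(R\ge1),\label{eq:vol}\\
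\PP_{y,z}(\tau\le R^2)\ge C_2/\log R\qquad(y,z\in B(x,R),\ 2\le R\le R_{\max}),\label{eq:meet}
\end{gather}
for all $x$. These are the hypotheses of~\cite[Theorem 6.3]{SA}, except that we use its upper bound on annuli only through the resulting bound on balls.

\begin{theorem}\label{thm:2d}
Assume \eqref{eq:vol} and \eqref{eq:meet}. For all $x$ and $16\le t\le n\log n$, we have $\PP(x\in\xi_t)=\Theta(\log t/t)$ and
\[
\PP(x\in\xi_t)=d_xv_t(x)\left[1+O\Big(\frac{\log\log t+t/n}{\log t}\Big)\right].
\]
Moreover, as $n\to\infty$,
\[
\cM=\left[1+O\Big(\frac{\log\log n}{\log n}\Big)\right]\int_0^n\sum_xd_xv_t(x)\,dt=\Theta(n\log^2n).
\]
All implied constants depend only on $C_0,C_1,C_2$.
\end{theorem}

\begin{proof}
Degrees are at most $4C_1$. By the upper volume bound, $f=\log^+\big(\sqrt a/(1+\mathrm{dist}(x,\cdot))\big)$ has $\cE(f)\le C\log a$ and $\|f\|_2^2\le Ca$. So \eqref{eq:var} gives
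\begin{equation}\label{eq:glow}
g_a(x)\ge c\log a\qquad(a\ge2).
\end{equation}
Take $a=R^2$ with $2\le R\le R_{\max}$. By \eqref{eq:lap}, \eqref{eq:meet} and \eqref{eq:glow}, $g_a(x,y)\ge c$ for $y\in B(x,R)$. For any $f$,
\[
a\cE(f)\ge\big\langle f,f-(I-aL)^{-1}f\big\rangle=\frac1{2a}\sum_{x,y}d_xd_yg_a(x,y)(f(x)-f(y))^2\ge c\|f\|_2^2-\frac Ca\|f\|_1^2 .
\]
The last step restricts the sum to $y\in B(x,R)$ and uses the lower volume bound.

We now follow Nash's argument. Take $f=p_b(x,\cdot)$ and $h(b)=\|f\|_2^2=p_{2b}(x,x)\le1$, so that $h'=-2\cE(f)$. Choosing $a$ to be a large multiple of $1/h$ gives $h'\le-ch^2$ as long as $h\ge C/R_{\max}^2$. Since $R_{\max}^2\ge cn$, we obtain $p_b(x,x)\le C/(1+b)+C/n$. Hence, for $2\le s\le t\le n\log n$,
\[
g_t(x)\le C\log t,\qquad g_t(x)-g_s(x)\le C\log(t/s)+Ct/n .
\]
Lemma~\ref{lem:apriori} and \eqref{eq:lap} now give $u_t=\Theta(\log t/t)$. Condition \eqref{eq:Lambda} holds with one value of $\Lambda$ for all $s\ge\sqrt t$. For large $t$, apply Theorem~\ref{thm:main} with $s=t/(\log t)^{1+1/c}$, where $c$ is its exponent. For bounded $t$, apply it with $s=t$. This proves the first display.

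Integrating it, $\int_0^nN$ and $\int_0^n\sum_xd_xv_t(x)\,dt$ differ by $O(n\log n\log\log n)$. (For bounded $t$ both integrands are at most $n$.) The integral of $N$ over $[n,n\log n]$ obeys the same bound. By \eqref{eq:meet} with $R=R_{\max}$ and the Markov property, $\max\EE_{x,y}\tau\le Cn\log n$. Now use \eqref{eq:tail} with $T=n\log n$, for which $N(T)\le C$.
\end{proof}

The theorem also shows that CRW uses $\Theta(n\log^2n)$ messages before $N(t)$ falls to $\log n$. So with Poisson clocks, switching to flooding at that time does not achieve the $O(n\log n)$ messages stated for grids in~\cite[Section 6.3]{SA}.

\subsection{Random Geometric Graphs and Percolation Clusters}

In the next two theorems $N(t)$, $\cM$ and $\PP$ are conditional on the graph. Both are deduced from Theorem~\ref{thm:explicit} in the Appendix.

\begin{theorem}\label{thm:rgg}
Fix $\alpha\ge2$. Place $n$ independent uniform points in the unit square, and join those within distance $\sqrt{\alpha\log n/n}$. For each fixed $\beta\in(0,1)$, in probability,
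\[
\frac{N(n^\beta)}{n^{1-\beta}}\to1+\frac{2\beta}{\pi\alpha},\qquad\frac{\cM}{n\log n}\to1+\frac1{\pi\alpha}.
\]
\end{theorem}

The last example is an infinite mesh whose links fail independently. Let $\mathcal C$ be the infinite cluster of bond percolation on $\mathbb Z^2$ with parameter in $(1/2,1)$, and let $\vartheta$ be its density. Let $\bar\sigma^2$ be the limiting variance, per coordinate and unit time, of the walk on $\mathcal C$ that crosses each edge at rate one.

\begin{theorem}\label{thm:perc}
For almost every $\mathcal C$ and every $x\in\mathcal C$, CRW started from all nodes of $\mathcal C$ satisfies
\[
\PP(x\in\xi_t)\sim\frac{d_x}{2\pi\vartheta\bar\sigma^2}\,\frac{\log t}t\qquad(t\to\infty).
\]
\end{theorem}

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}

Constants depend only on $\Lambda$. By \eqref{eq:lap} and Lemma~\ref{lem:apriori},
\begin{equation}\label{eq:rough}
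m_a\le e^2a/\gamma\quad(a\ge s),\qquad\min(u_a,v_a)\ge e^{-2}\gamma/a,\quad u_a\le4\Lambda\gamma/a\quad(s\le a\le t).
\end{equation}
In particular $u_t/v_t\le4e^2\Lambda$. We may therefore assume that $\delta$ and $s\log(2s)/t$ are smaller than suitable constants. Define
\[
A_h=\int_0^h\kappa_t(X_b)\,db\ \le\ A_h^*=\int_0^h\kappa_s(X_b)\,db .
\]

\begin{lemma}\label{lem:exp}
The following hold for all nodes $x,y$.
\begin{enumerate}
\item[(i)] $p_a(x,x)\le C\delta\gamma/a$ for $2s\le a\le t$.
\item[(ii)] $\PP_{x,y}(X_b=Y_b\text{ for some }b\in[s,s+t])\le C\delta$. Also $0\le\kappa_b-\kappa_t\le C\delta\kappa_s$ for $2s\le b\le t$.
\item[(iii)] $\EE_x(A_h^*)^2\le C(h/\gamma)^2$ and $|\EE_xA_h-m_h(x)/2|\le C(s+\delta h)/\gamma$ for $2s\le h\le t$.
\item[(iv)] For some constant $K$ and all $Ks\le h\le t$, $\ \PP_x(A_h\ge ch/\gamma,\ A_h^*\le Ch/\gamma)\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
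(i) Since $p_b(x,x)$ is nonincreasing, $g_t(x)-g_s(x)\ge p_a(x,x)\int_{a/2}^a(e^{-b/a}-e^{-2b/a})\,db$.

(ii) By \eqref{eq:lap}, the probability is at most $e^2\gamma^{-1}\EE_{x,y}g_t(X_s,Y_s)$. This expectation is the kernel of the positive definite operator $P_{2s}(1/t-L)^{-1}$, so it is largest on the diagonal. For $\lambda\ge0$ and $t\ge2s$,
\[
\frac{e^{-2s\lambda}}{\lambda+1/t}\le2\Big(\frac1{\lambda+1/t}-\frac1{\lambda+1/s}\Big).
\]
Thus the diagonal entries are at most $2\delta\gamma$. The Markov property at time $s$ then gives $\PP_{x,y}(2s<\tau\le t)\le C\delta\,\PP_{x,y}(\tau>s)$, which implies the bound on $\kappa$.

(iii) By \eqref{eq:m} and the monotonicity of $\kappa$, $\EE_xA_s^*\le m_s(x)/2$. The Markov property gives $\EE_xA_h^*\le Ch/\gamma$ and $\EE_x(A_h^*)^2\le2\max_y(\EE_yA_h^*)^2$. For the second bound, apply (ii) and \eqref{eq:rough} to
\[
m_h=P_{h-2s}m_{2s}+2\int_0^{h-2s}P_b\kappa_{h-b}\,db.
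\]

(iv) Let $a=h/J$ with $J\ge1$. Summing the identity in \eqref{eq:lap} against $d_y$ and using \eqref{eq:rough},
\[
\frac a{\Lambda\gamma}\le\int_0^\infty\frac2ae^{-2b/a}m_b(x)\,db\le m_h(x)+e^2\Big(J+\frac12\Big)e^{-2J}\frac a\gamma .
\]
A large constant $J$ gives $m_h\ge ch/\gamma$. By (iii), $\EE_xA_h\ge ch/\gamma$ if $K$ is large and $\delta$ is small. The Paley--Zygmund and Markov inequalities complete the proof.
\end{proof}

The next lemma is the main step. It says that $u$ nearly solves the integral form of \eqref{eq:smol}.

\begin{lemma}\label{lem:window}
Let $8s\le r\le t/2$. For $r\le r'\le2r$ put
\[
\Delta_{r'}=u_{r'}-P_{r'-r}u_r+\int_r^{r'}P_{r'-b}(\kappa_bu_b^2)\,db .
\]
Then $|\Delta_{r'}|\le C(\gamma/r)\big(\delta+(s/r)^{1/3}\big)$.
\end{lemma}

\begin{proof}
Put $M=8\Lambda\gamma/r$, so that $u\le M$ during $[r/2,t]$. Put $h=s^{2/3}r^{1/3}\ge2s$. Fix a window $[b,b+h]\subset[r,2r]$ and a node $x$. Let $\bar u=P_hu_b(x)$, and let $\sigma(x)^2$ be the variance of $u_b(X_h)$ under $\PP_x$.

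\emph{Step 1: counting mergers.} Let $k$ be the number of tokens present at time $b$ that are carried to $x$ at time $b+h$. Then $\EE k=d_x\bar u$, and so
\[
d_x\big(\bar u-u_{b+h}(x)\big)=\EE(k-1)^+,\qquad\binom k2-\binom k3\le(k-1)^+\le\binom k2 .
\]
By \eqref{eq:rev},
\begin{equation}\label{eq:pairs}
\EE\binom k2=\frac{d_x}2\sum_yd_y\EE_{x,y}\big[u_b^{(2)}(X_h,Y_h);\tau\le h\big].
\end{equation}
The same holds for shorter windows, and therefore
\begin{equation}\label{eq:loss}
0\le P_au_b-u_{b+a}\le CM^2h/\gamma\qquad(0\le a\le h).
\end{equation}

Let $S=\sum_yd_y\PP_{x,y}(\tau\le h\mid X)$. Write $S^2$ using two independent copies of $Y$, and stop when the first of them meets $X$. The degree measure is invariant for the other copy. Hence $\EE_xS^2\le2(\max m_h)^2\le C(h/\gamma)^2$.

Among three distinct tokens that merge, one of the three pairs merges first. Suppose it is a specified pair, and let merged tokens follow the walk $X$ of one member of that pair. Then each of the other two walks meets $X$. Using $u^{(3)}\le M^3$ and reversing all three walks, we get
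\[
\EE\binom k3\le\tfrac12M^3d_x\EE_xS^2\le Cd_xM^3(h/\gamma)^2 .
\]

\emph{Step 2: the pair term.} In \eqref{eq:pairs} write $u_b^{(2)}(X_h,Y_h)=u_b(X_h)u_b(Y_h)-w_b(X_h,Y_h)$. On $\{\tau\le h\}$, given the past at time $\tau$, the positions $X_h$ and $Y_h$ have the same law. Hence
\[
\sum_yd_y\EE_{x,y}\big[|u_b(X_h)u_b(Y_h)-\bar u^2|;\tau\le h\big]\le2M\,\EE_x\big[S\,|u_b(X_h)-\bar u|\big]\le CM\sigma(x)h/\gamma .
\]
Lemma~\ref{lem:cor} with $a=r/2$ and Lemma~\ref{lem:exp}(i),(ii) give $\EE_{x',y'}w_b(X_s,Y_s)\le C\delta M^2$ for all $x',y'$. We apply this at time $h-s$ on the event $\{\tau\le h-s\}$. On the remaining event we use $w\le M^2$ and $\sum_yd_y\PP_{x,y}(h-s<\tau\le h)\le P_{h-s}m_s(x)$. Thus
\[
\sum_yd_y\EE_{x,y}[w_b(X_h,Y_h);\tau\le h]\le CM^2(\delta h+s)/\gamma .
\]
Since $M/\gamma=8\Lambda/r$, we have shown that
\begin{equation}\label{eq:true}
\Big|\bar u-u_{b+h}(x)-\tfrac12m_h(x)\bar u^2\Big|\le C\frac hr\Big[\sigma(x)+M\Big(\delta+\frac sh+\frac hr\Big)\Big].
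\end{equation}

\emph{Step 3: the rate term.} Let $Z_a=u_{b+h-a}(X_a)$. By \eqref{eq:loss}, $Z_a$ is within $CMh/r$ of the martingale $P_{h-a}u_b(X_a)$. By Doob's inequality, $\sup_{a\le h}|Z_a-\bar u|$ has $L^2$ norm at most $2\sigma(x)+CMh/r$. Consider
\[
\int_0^hP_a(\kappa_{b+h-a}u_{b+h-a}^2)(x)\,da=\EE_x\int_0^h\kappa_{b+h-a}(X_a)Z_a^2\,da .
\]
Replace $\kappa_{b+h-a}$ by $\kappa_t$, then $Z_a$ by $\bar u$, and then $\EE_xA_h$ by $m_h(x)/2$. By Lemma~\ref{lem:exp}(ii),(iii) and the Cauchy--Schwarz inequality, each replacement costs at most the right side of \eqref{eq:true}. So that expression also bounds the absolute value of the residual
\[
u_{b+h}(x)-P_hu_b(x)+\int_0^hP_a(\kappa_{b+h-a}u_{b+h-a}^2)(x)\,da .
\]

\emph{Step 4: summation.} Divide $[r,r']$ into at most $r/h$ windows $[b_j,b_{j+1}]$ of length $h$ and one shorter final window. The final window has residual at most $CMh/r$ in absolute value, by \eqref{eq:loss} and Lemma~\ref{lem:exp}(iii). The function $\Delta_{r'}$ is the sum of the residuals, with $P_{r'-b_{j+1}}$ applied to the $j$th one. By \eqref{eq:loss}, $\sigma_j^2\le P_h(u_{b_j}^2)-u_{b_{j+1}}^2$. These bounds telescope, giving $\sum_jP_{r'-b_{j+1}}\sigma_j^2\le M^2$. Hence $\sum_jP_{r'-b_{j+1}}\sigma_j\le M\sqrt{r/h}$, and
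\[
|\Delta_{r'}|\le CM\big(\sqrt{h/r}+\delta+s/h\big).
\]
Our choice of $h$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:v}
There is $t_0=Cs\log(2s)\ge\max(8,K)s$ such that $v_r\le C\gamma/r$ for $t_0\le r\le t$.
\end{lemma}

\begin{proof}
Suppose that $v_b\le M$ for some $M>0$. Let $h=Ks+\gamma/M$, and assume $b+h\le t$. Since $v^2\ge M(v-M/4)$, the function $y=v-M/4$ satisfies $\partial y\le Ly-M\kappa_ty$ up to time $t$. The Feynman--Kac formula and Lemma~\ref{lem:exp}(iv) give
\[
v_{b+h}(x)\le\tfrac14M+\tfrac34M\,\EE_xe^{-MA_h}\le(1-c_0)M
\]
for a constant $c_0\in(0,1)$. Start from $v_0\le M_0=2\Lambda\gamma$ and put $M_j=(1-c_0)^jM_0$. Then $v\le M_j$ during $[b_j,t]$, where
\[
b_j=\sum_{i<j}(Ks+\gamma/M_i)\le C\big(s\log(M_0/M_j)+\gamma/M_j\big)\le C\big(s\log s+\gamma/M_j\big).
\]
The last step uses $s\log y\le s\log s+y$. Given $r\ge t_0$, choose $j$ with $b_j\le r<b_{j+1}$. If the constant in $t_0$ is large, then $\gamma/M_{j+1}\ge cr$.
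\end{proof}

We now show that the equation forgets earlier errors. Let $e(r)=\max_x|u_r(x)/v_r(x)-1|$, and fix $r\in[t_0,t/2]$. On $[r,2r]$ the function $y=u-\Delta-v$ satisfies
\[
\partial y=Ly-\kappa(u+v)(y+\Delta),\qquad y_r=u_r-v_r .
\]
For $f\in\{u,v\}$ put $I_f=\int_0^r\kappa_{2r-a}(X_a)f_{2r-a}(X_a)\,da$. The Feynman--Kac formula gives
\[
|u_{2r}(x)-v_{2r}(x)|\le e(r)\,\EE_x\big[v_r(X_r)e^{-I_v}e^{-I_u}\big]+2\sup|\Delta|,\qquad v_{2r}(x)=\EE_x\big[v_r(X_r)e^{-I_v}\big].
\]
During $[r,2r]$, both $u$ and $v$ lie between $c\gamma/r$ and $C\gamma/r$. So on the event of Lemma~\ref{lem:exp}(iv) with $h=r$, we have $I_u\ge c$ and $I_v\le C$. It follows that
\[
\EE_x\big[v_r(X_r)e^{-I_v}(1-e^{-I_u})\big]\ge c_1v_{2r}(x)
\]
for a constant $c_1\in(0,1)$. With Lemma~\ref{lem:window} this yields
\[
e(2r)\le(1-c_1)e(r)+C\big(\delta+(s/r)^{1/3}\big).
\]
Iterate from the point of the form $2^{-i}t$ in $[t_0,2t_0)$, where $e\le C$. If $0<c\le1/3$ and $2^c(1-c_1)<1$, we obtain $e(t)\le C(\delta+(t_0/t)^c)$. \qed

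\subsection{Proof of Theorem~\ref{thm:explicit}}

Since $D\gamma\ge1/2$, the hypothesis of (a) or (b) forces $\cB\neq V$ eventually. Hence $g^*=\Theta(\gamma)$. Also $D\le\max m_s=o(t/\gamma)$.

\emph{Meeting volumes.} Start $X$ at $x$ and $Y$ from the degree measure. The pair enters $(z,z)$ at time $b$ at rate at most $d_z(P_b+P_bQ)(x,z)$. For $t\ge1$ we have $(1/t-L)^{-1}Q\le2(1/t-L)^{-1}$ entrywise. So for $a\le t$,
\[
\sum_yd_y\EE_{x,y}\big[e^{-2\tau/a};X_\tau\in\cB\big]\le D+3t\chi(x)/\gamma .
\]
Fix $\lambda\in(0,1]$ and let $a=\lambda t$. Off $\cB$ we have $g_a\sim g^*$ uniformly. Summing the identity in \eqref{eq:lap} against $d_y$ shows that, whenever $\chi(x)\to0$,
\[
\frac{g^*}t\sum_yd_y\EE_{x,y}e^{-2\tau/(\lambda t)}\to\lambda .
\]
The continuity theorem for Laplace transforms~\cite[XIII.1]{Fel} gives
\begin{equation}\label{eq:mlim}
g^*m_{\beta t}(x)/t\to2\beta\qquad\text{for each fixed $\beta>0$, whenever $\chi(x)\to0$.}
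\end{equation}
By Lemma~\ref{lem:apriori}, $\liminf tv_t(o)/g^*\ge1$.

\emph{A law of large numbers.} For $b\le t$ we have $\EE_o\chi(X_b)\le e^{b/t}\chi(o)\to0$. Divide $[0,t]$ into a fixed number $J$ of equal intervals. By Lemma~\ref{lem:exp}(iii) and \eqref{eq:mlim}, the conditional mean of each increment of $g^*A/t$ tends to $1/J$ in $\PP_o$-probability. Every partial sum of the conditionally centered increments has second moment at most $C/J$. Since $J$ is arbitrary and $A$ is nondecreasing,
\begin{equation}\label{eq:lln}
\sup_{a\le t}|g^*A_a-a|/t\to0\quad\text{in probability.}
\end{equation}

\emph{Upper bound.} Fix $\epsilon\in(0,1)$. Put $T=(1-\epsilon)t$, $\theta_r=g^*/r$ and $I_a=\int_0^a\theta_{t-b}\,dA_b$. Since $v^2\ge2\theta v-\theta^2$, we have $\partial v\le Lv-2\kappa_t\theta v+\kappa_t\theta^2$ up to time $t$. Hence
\[
v_t(o)\le\EE_o\Big[v_{\epsilon t}(X_T)e^{-2I_T}+\int_0^T\theta_{t-a}e^{-2I_a}\,dI_a\Big].
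\]
By Lemma~\ref{lem:v}, the expression in brackets is at most $Cg^*/(\epsilon t)$. By \eqref{eq:lln} and integration by parts, $I_a-\log\frac t{t-a}\to0$ in probability, uniformly in $a\le T$. Bounded convergence gives $\limsup tv_t(o)/g^*\le C\epsilon+1-\epsilon$. Together with Theorem~\ref{thm:main}, this proves (a).

For (b), note that $\sum_xd_x\chi(x)=D\gamma\Vol(\cB)$. So (a) holds uniformly outside a set of volume $o(\Vol(V))$. On that set use $u_t\le Cg^*/t$. \qed

\subsection{Proof of Theorem~\ref{thm:rgg}}

In this proof $r=\sqrt{\alpha\log n/n}$, $d=\pi nr^2$ and $t=n^\beta$. Statements about the graph hold with probability tending to one.

\emph{Coarse geometry.} Take the grid of spacing $1/\ell$ in the closed unit square, where $\ell=\lceil20/r\rceil$. Let $U_i$ be the set of nodes within distance $0.45r$ of grid point $i$. These sets cover $V$ with bounded overlap, and $U_i\cup U_j$ is a clique for adjacent $i,j$.

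The mean of $|U_i|$ is at least $1.27\log n$ for the $O(n)$ interior grid points. It is at least $0.63\log n$ for the $O(\sqrt n)$ points near a side, and at least $0.31\log n$ for the $O(1)$ points near a corner. By Chernoff's bound, for small $c$ the probability that $|U_i|<cd$ is at most $n^{-1.2}$, $n^{-0.6}$ and $n^{-0.3}$ respectively. With the corresponding upper tail bound, all $|U_i|$ and all degrees are $\Theta(d)$, and $G$ is connected.

If $\bar f_i$ is the mean of $f$ over $U_i$, it follows that
\[
d\sum_i\sum_{x\in U_i}(f(x)-\bar f_i)^2+d^2\sum_{i\sim j}(\bar f_i-\bar f_j)^2\le C\cE(f).
\]
We draw three consequences. First, following grid paths of bounded length,
\begin{equation}\label{eq:loc}
\sum_{|x-y|\le5r}(f(x)-f(y))^2\le C\cE(f).
\end{equation}
Second, effective resistances in the grid are $O(\log\ell)$, so those in $G$ are $O(1/d)$. The commute time identity and~\cite[Proposition 14.5]{AF}, which bounds mean meeting times by the maximal hitting time, give $\max\EE_{x,y}\tau\le Cn$. Third, the Poincar\'e inequality on grid rectangles with sides of order $k$ gives
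\[
\|f\|_2^2\le Ck^2\cE(f)+C\|f\|_1^2/(dk)^2\qquad(1\le k\le\ell).
\]

Fix a node $z$ and let $\nu=Q(z,\cdot)$. Its density with respect to the degree measure has squared norm $O(d^{-2})$. Nash's argument, as in Theorem~\ref{thm:2d}, gives
\[
\sum_{x,y}\nu(x)\nu(y)p_b(x,y)\le\frac C{d^2(1+b)}+\frac C{dn}.
\]
Expanding the resolvent in powers of $Q$, we also have
\begin{equation}\label{eq:jump}
g_a(z)=\frac{a}{a+1}\,\frac1{d_z}+\Big(\frac a{a+1}\Big)^2g_a(\nu).
\end{equation}
Hence $g_a(z)=\Theta(1/d)$ for $1\le a\le n$, and Lemma~\ref{lem:apriori} gives $N(a)\le Cn/a$ in this range. With $s=t/\log^2n$, both $\Lambda$ and $D\gamma$ are bounded, $\delta\to0$ and $s\log(2s)/t\to0$.

\emph{The Green function at a typical node.} We claim that for fixed small $\epsilon>0$, all but $o(n)$ nodes $z$ satisfy
\begin{equation}\label{eq:claim}
g_t(\nu)=(1+O(\epsilon))\,2\log t/d^2 .
\end{equation}
Divide the square into cells of side $1/\lceil1/(\epsilon r)\rceil$. Call a cell \emph{good} if its number of nodes is within a factor $1\pm\epsilon$ of its mean, and \emph{bad} otherwise. A cell is bad with probability at most $n^{-c(\epsilon)}$. Let
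\[
\Sigma(z)=\sum_{q\text{ bad}}\frac{r^2}{r^2+\mathrm{dist}(z,q)^2}.
\]
Each bad cell contributes $O(d\log n)$ to $\sum_z\Sigma(z)$, so this sum is $o(n)$. Put $R=r\sqrt t=o(1)$. All but $o(n)$ nodes have $\Sigma(z)\le1$ and are at distance at least $3R$ from the boundary. Fix such a node $z$.

Define a map $T$ from the square to $V$ as follows. Divide each good cell into parts of equal area, one for each of its nodes. Divide each bad cell equally among the nodes of the $U_i$ whose grid point is nearest. Then $|Ta-a|\le r$ and every fiber has area $O(1/n)$. In good cells $|Ta-a|\le1.5\epsilon r$, and each part has area $(1+O(\epsilon))/n$.

For functions on the square define
\[
\cE_\rho(F,F')=\frac{n^2}2\iint_{|a-b|\le\rho}(F(a)-F(b))(F'(a)-F'(b))\,da\,db,
\]
and let
\[
\psi(a)=\frac1R\int_R^{2R}\log^+\frac y{\max(|a-z|,r)}\,dy.
\]
Then $|\nabla\psi(a)|\le1/\max(|a-z|,r)$ and $\int|\nabla\psi|^2=\pi\log t+O(1)$. For $\rho=(1\pm3\epsilon)r$, Jensen's inequality along segments gives
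\begin{equation}\label{eq:psi}
\cE_\rho(\psi,\psi)\le\frac{\pi n^2\rho^4}8\int|\nabla\psi|^2\le(1+C\epsilon)\frac{d^2\log t}8 .
\end{equation}
Since $\Sigma(z)\le1$, pairs with a point in a bad cell contribute $O(d^2)$ both to $\cE_\rho(\psi,\psi)$ and to $\cE(\psi|_V)$.

For the lower bound in \eqref{eq:claim}, test \eqref{eq:var} with $f=\psi|_V$. We have $\nu(f)=\frac12\log t+O(1)$ and $\|f\|_2^2/t=O(d^2)$. In good cells $|\psi(Ta)-\psi(a)|\le C\epsilon r/\max(|a-z|,r)$, and this difference vanishes for $|a-z|>3R$. Compare the edges between good cells with \eqref{eq:psi} at $\rho=(1+3\epsilon)r$, using Minkowski's inequality. This gives $\cE(f)\le(1+C\epsilon)d^2\log t/8$, as required.

For the upper bound, let $f$ be arbitrary, $F=f\circ T$ and $\rho=(1-3\epsilon)r$. Two points of good cells within distance $\rho$ are mapped to equal or adjacent nodes. Such pairs therefore contribute at most $(1+C\epsilon)\cE(f)$ to $\cE_\rho(F,F)$. By \eqref{eq:loc}, the other pairs contribute at most $C\cE(f)$. Applying the Cauchy--Schwarz inequality to each class of pairs,
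\begin{equation}\label{eq:cs}
|\cE_\rho(F,\psi)|\le\big((1+C\epsilon)\sqrt{\log t/8}+C\big)\,d\sqrt{\cE(f)} .
\end{equation}

Next, $-\nabla^2\psi=2\pi(\nu_1-\nu_2)$. Here $\nu_1$ is uniform on the circle of radius $r$ about $z$, and $\nu_2$ is a probability measure with density $O(R^{-2})$. Let $j$ be the compactly supported radial solution of
\[
-\frac{\pi\rho^4}8\nabla^2j=\pi\rho^2\delta_0-1_{\{|a|\le\rho\}},
\]
where $\delta_0$ is the point mass at the origin. It is a probability density on $\{|a|\le\rho\}$ with $L^2$ norm $C/\rho$. Writing $F_i=\int F\,d(j*\nu_i)$, we obtain the exact identity
\[
\cE_\rho(F,\psi)=n^2\int F(a)\int_{|b-a|\le\rho}(\psi(a)-\psi(b))\,db\,da=\frac{(\pi n\rho^2)^2}4(F_1-F_2).
\]
The density $j*\nu_1$ is supported within $2r$ of $z$ and has $L^2$ norm $O(1/r)$. So \eqref{eq:loc} gives $|F_1-\nu(f)|\le C\sqrt{\cE(f)}/d$. The density $j*\nu_2$ has $L^2$ norm $O(1/R)$, so $|F_2|\le C\|f\|_2/(d\sqrt t)$. With \eqref{eq:cs}, for large $n$,
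\[
|\nu(f)|\le(1+C\epsilon)\frac{\sqrt{2\log t}}d\sqrt{\cE(f)+\|f\|_2^2/t}.
\]
By \eqref{eq:var}, this proves \eqref{eq:claim}.

\emph{Conclusion.} All but $o(n)$ nodes have $d_z\sim d$, and $\Vol(V)\sim nd$. Let $\epsilon\to0$ slowly. By \eqref{eq:jump} and \eqref{eq:claim}, Theorem~\ref{thm:explicit}(b) applies with $g^*=1/d+2\log t/d^2$. This gives the first limit. By \eqref{eq:tail} with $T=n$,
\[
\frac{\cM}{n\log n}=\int_0^1\frac{N(n^\beta)}{n^{1-\beta}}\,d\beta+O(1/\log n).
\]
On the event that all $|U_i|$ are $\Theta(d)$, the integrand is bounded by a constant. Fubini's theorem and bounded convergence give the second limit. \qed

\subsection{Proof of Theorem~\ref{thm:perc}}

By translation invariance take $x=0\in\mathcal C$. For $2^j\le t<2^{j+1}$ let $\ell=\lceil j^22^{j/2}\rceil$ and $s=t/j^2$. Let $G$ be the cluster of $0$ inside $[-\ell,\ell]^2$. A tilde will refer to the walk that crosses each edge at rate one, with counting measure as reference measure. We use three published results. The first two hold almost surely for all large $\ell$.
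\begin{enumerate}
\item $G$ is the largest cluster in the box, it has at least $c\ell^2$ nodes, and its effective resistances are at most $C\log\ell$ \cite[Theorem 1.1 and Lemma 2.1]{Abe}.
\item On $G$, $\tilde p_b(z,z)\le|V|^{-1}+Cb^{-1}(\ell^2/b)^\zeta$ for all $z$ and $b>0$, where $\zeta=2\log\log\ell/\log\ell$ \cite[Equation (6)]{MR}.
\item There are random times $\mathcal T(z)$, $z\in\mathbb Z^2$, each exceeding $y$ with probability at most $C\exp(-y^c/C)$, such that on $\mathcal C$ we have $|\tilde p_b(z,z)-(2\pi\vartheta\bar\sigma^2b)^{-1}|\le Cb^{-5/4}$ for $b\ge\mathcal T(z)$ \cite[Theorem 1]{DG}.
\end{enumerate}
We also use the Varopoulos--Carne bound~\cite[Chapter 13]{LP}. It shows that either walk moves a distance $\ell/2$ before time $j^2t$ with probability at most $e^{-cj^2}$, for large $j$.

Run CRW on $G$ and on $\mathcal C$ with the same arrows in the interior of the box. If the two systems differ at $0$ at time $t$, then in one of them a token trajectory ending there has visited the boundary of the box. By reversibility, the expected number of such trajectories is $O(e^{-cj^2})=o(1/t)$. It is therefore enough to work on $G$.

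The proof of \eqref{eq:glow} applies to subgraphs of $\mathbb Z^2$, so $\gamma\ge cj$. By \eqref{eq:var}, $g_t(z)$ is at most $t/\Vol(V)$ plus the largest effective resistance. Fact 1 then gives \eqref{eq:Lambda} with a fixed $\Lambda$. Since $1\le d_z\le4$, \eqref{eq:var} also gives $\tilde g_{a/4}(z)\le g_a(z)\le\tilde g_a(z)$. By fact 2 and $(\ell^2/s)^\zeta=O(1)$,
\[
g_t(z)-g_s(z)\le\int_0^\infty(e^{-b/t}-e^{-4b/s})\tilde p_b(z,z)\,db\le C\log j .
\]
Hence $\delta\to0$. Also $s\log(2s)/t\to0$.

Let $\cB$ consist of the nodes outside $[-\ell/2,\ell/2]^2$ and the nodes with $\mathcal T(z)>\sqrt j$. For $z\notin\cB$ and $a\in[t/4,t]$, the values of $\tilde g_a(z)$ on $G$ and on $\mathcal C$ differ by $O(te^{-cj^2})$. So fact 3 gives
\[
g_t(z)=g^*+O(\sqrt j),\qquad g^*=\frac{\log t}{2\pi\vartheta\bar\sigma^2}.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely for large $j$ at most $2^j/j^3$ nodes of the box have $\mathcal T(z)>\sqrt j$. Since $g_t(0,z)\le Cj$, we get $\chi(0)\le Cj(e^{-cj^2}+j^{-2})\to0$. Theorem~\ref{thm:explicit}(a) completes the proof. \qed

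\end{document}
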